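# Obtaining Near-Expander Topologies with a Connectivity Test in Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the CEDFL mechanism of Liu *et al.*, a coordinator draws every link independently and repeats the draw until the topology is connected. This test only requires a positive spectral gap, and a connected graph on $m$ workers may have a gap of order $m^{-2}$. In this paper, we ask how large the gap of the accepted topology really is. For every network and every policy with bounded expected degrees, we prove that with high probability it is at least a fixed power of the gap of the policy, divided by $O(\log^2 m)$. On every bounded-degree expander and for every fixed link probability $p\in(0,1)$, the gap is $\Theta(1/\log^2 m)$ and the diameter is $\Theta(\log m)$. There is no threshold in $p$: the result holds even when an untested draw has only components of logarithmic size.

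**Index Terms**—*Decentralized Federated Learning, Probabilistic Communication, Random Connected Subgraphs, Spectral Gap, Percolation.*

## 1 Introduction

Decentralized federated learning (DFL) replaces the parameter server by model exchanges between neighboring workers. To save bandwidth, the active links are often chosen at random [2], [3]. The CEDFL mechanism [1] adds an unusual step. Its coordinator discards every disconnected draw, so the workers communicate over an independent sample *conditioned on connectivity*.

The analysis in [1] does not account for this conditioning. Connectivity alone guarantees a spectral gap of order $m^{-2}$ [4], and the gap of an individual round controls the complexity of decentralized methods over changing networks [5], [6]. It is therefore natural to ask what gap the test actually delivers. Three difficulties arise.

1) **Rare Acceptance:** With bounded traffic per worker, a draw may be connected with exponentially small probability. Typical properties of independent samples then need not survive the conditioning.

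2) **Subcritical Links:** For small probabilities, an untested draw has no giant component. The accepted topology is close to a spanning tree, and a bounded-degree tree has gap $O(1/m)$.

3) **Heterogeneous Policies:** The network and the probabilities are arbitrary, so neither symmetry nor exact enumeration is available.

A natural approach is matrix concentration [7], but it needs expected degrees of order $\log m$. The results closest to ours concern giant components, which mix in time $O(\log^2 m)$ on complete [8], [9] and pseudo-random networks [10]. On general expanders, percolation behaves differently: even its second largest component can have polynomial size [11]. Table 1 summarizes the comparison.

TABLE 1: Scope of the earlier bounds and of this paper.

| Approach | Every expander | Bounded traffic | Gap $1/\mathrm{polylog}\,m$ |
|---|---|---|---|
| Connectivity alone [4] | ✓ | ✓ | × |
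| Matrix concentration [7] | ✓ | × | ✓ |
| Giant components [8]–[10] | × | ✓ | ✓ |
| This paper | ✓ | ✓ | ✓ |

Our contributions are the following:

- We prove that a large piece of the accepted topology is exponentially unlikely to be attached by few links when the policy offers it many.
- We deduce a lower bound on the spectral gap for all networks and policies, with polynomial dependence on the gap of the policy.
- We prove a matching upper bound on bounded-degree expanders. To our knowledge, for small fixed $p$ on a general expander, no polylogarithmic lower bound was previously known.

## 2 Preliminaries and Problem Formulation

### 2.1 Network Model

Let $\mathcal M$ be a set of $m\ge2$ workers. A *policy* $\mathbf P$ assigns a probability $p_e=p_{uv}\in[0,1]$ to every pair $e=\{u,v\}$. The pairs with $p_e>0$ form the *network*, which is assumed connected. We write $\mathbf L_P$ for the Laplacian with weights $p_e$, and $\mathbf L_Z$ for the Laplacian of an unweighted graph $Z$. The *gap* $\lambda_2$ is the second smallest eigenvalue.

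For $S\subseteq\mathcal M$, let $Z[S]$ be the induced subgraph, $e_Z(S)$ its number of links, and $\partial_ZS$ the set of links leaving $S$. We call $S$ a *bond* of $Z$ if $1\le|S|\le m/2$ and both $Z[S]$ and $Z[\mathcal M\setminus S]$ are connected. The *exposure* of $S$ is

$$b(S)=\sum_{u\in S}\min\Big\{1,\sum_{v\notin S}p_{uv}\Big\}.$$

### 2.2 The Accepted Topology

Algorithm 1 of [1] selects each pair $e$ independently with probability $p_e$, and repeats until the result is connected. The *accepted topology* $Z$ thus has the law

$$\mu(Z)\ \propto\ \mathbb 1\{Z\text{ is connected}\}\prod_{e\in Z}p_e\prod_{e\notin Z}(1-p_e).$$

For every set $J$ of pairs absent from $Z$, this formula gives

$$\mu(Z\cup J)\ \ge\ \mu(Z)\prod_{e\in J}p_e. \tag{1}$$

The test costs at most one spanning tree of additional traffic.

**Lemma 1.** *The number $|Z|$ of links satisfies*

$$\mathbb E|Z|\le m-1+\sum_ep_e,\qquad \mathbb E\,2^{|Z|}\le2^{m-1}\prod_e(1+p_e).$$

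Appendix A contains the proof.

### 2.3 Problem Formulation

In each round, the aggregation step of CEDFL multiplies the vector of models by

$$\mathbf W=\mathbf I-\eta\rho\sum_{e\in Z}p_e^{-1}\mathbf L_e, \tag{2}$$

where $\mathbf L_e$ is the Laplacian of the link $e$ and $\eta\rho$ is the aggregation step size. Our problem is to bound $\lambda_2(\mathbf L_Z)$ in terms of $\mathbf P$, and hence to bound the contraction achieved by the realized matrix $\mathbf W$. The traffic budget enters through one parameter.

**Assumption 1. (Bounded Traffic)** *There is $D\ge1$ such that $\sum_vp_{uv}\le D$ for every worker $u$.*

## 3 Spectral Analysis

### 3.1 Main Results

For $h\in(0,1]$, define

$$\begin{gathered}\epsilon=2^{-12}h,\qquad \theta=(16/\epsilon)^2,\qquad x=\lceil(8\theta/h)^{13}\rceil,\\ \delta=\Big(\frac{\epsilon}{4x}\Big)^2,\qquad \beta=\epsilon\delta,\qquad \sigma=\frac{\beta}{\log_2(1/\beta)}.\end{gathered} \tag{3}$$

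Then $\sigma=\Omega(h^{82})$. We have not optimized the exponent.

**Theorem 2.** *Let $\mu$ be any law on connected graphs on $\mathcal M$ that satisfies Eq. (1). For every $h\in(0,1]$ and every integer $s\ge1$, the probability that $Z$ has a bond $S$ with*

$$|S|=s,\qquad b(S)\ge hs,\qquad|\partial_ZS|\le\sigma s$$

*is at most $m2^{-\sigma s}$.*

**Theorem 3.** *There is an absolute constant $c>0$ such that, under Assumption 1 and for every $a\ge1$, the accepted topology satisfies*

$$\lambda_2(\mathbf L_Z)\ \ge\ \frac{c}{(aD\log m)^2}\left(\frac{\lambda_2(\mathbf L_P)}{D}\right)^{164}$$

*with probability at least $1-m^{-a}$.*

The two theorems are proved in Appendices D and E. Theorem 2 also covers any stricter test that is preserved by adding links, such as 2-connectivity, because Eq. (1) still holds.

### 3.2 Motivation for the Counting Argument

Suppose that $S$ is a bond as in Theorem 2. We add $j$ links across its boundary. The possible choices have total weight about $(hs/j)^j$, so by Eq. (1) the enlarged graphs are together much more likely than $Z$.

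This helps only if $S$ can be recovered from the enlarged graph. The standard count of connected sets with a given boundary (see [13]) leaves about $(s/j)^j$ candidates, which is too many when $h$ is small. The surplus comes from links in series, along which a cut can slide.

We therefore give each link a score, computed from the enlarged graph alone. Most links that we can add have a high score, while few links in a long series do. A random contraction argument then reduces the number of candidates to $(O(\epsilon s/j))^j$.

### 3.3 Description of the Counting Argument

Let $g(r)=1$ for $1\le r<2$ and $g(r)=r^{1/5}$ for $r\ge2$. For a set $A$ of positive integers, list $\{1,x\}\cup(A\cap[1,x])$ as $1=n_0<\dots<n_k=x$, and put

$$\mathrm{sc}(A)=\prod_{i=1}^kg(n_i/n_{i-1}).$$

This rewards the steps at which a size at least doubles, as in the heavy-light decomposition [14]. The *score of a vertex* $u$ in a connected graph $H$ is

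$$\phi_H(u)=\mathrm{sc}\{|U|:u\in U,\ |\partial_HU|=1\}.$$

**Lemma 4.** *Let $H$ be connected with $s\ge2x$ vertices. The singletons and the sets $U$ with $|U|<x$ and $|\partial_HU|=1$ are pairwise nested or disjoint. Moreover, at most $hs/4$ vertices have $\phi_H(u)<\theta$.*

We call the maximal sets of this family the *cells* of $H$. They partition its vertices.

Now let $\Gamma$ be a connected graph with at least $x$ vertices. For a link $e=\{u,u'\}$ that is not a bridge, define

$$\mathcal U(e,u)=\{U:u\in U,\ u'\notin U,\ |\partial_\Gamma U|=2\},$$

$$\phi_\Gamma(e,u)=\mathrm{sc}\{|U|:U\in\mathcal U(e,u)\}.$$

The link is *salient* if $\phi_\Gamma(e,u)\ge\theta$ or $\phi_\Gamma(e,u')\ge\theta$. Bridges are never salient.

**Lemma 5.** *For every $y>0$, at most $4(y+2x)/\theta$ sets $U\in\mathcal U(e,u)$ have $|U|\le y$ and a salient boundary link other than $e$.*

Lemmas 4 and 5 are proved in Appendix B. By Lemma 5, deleting random salient links creates few components.

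**Lemma 6.** *Let $S$ be a proper subset of the vertices of $\Gamma$, with $|S|=s$ and $H=\Gamma[S]$ connected. Delete each link of $H$ that is salient in $\Gamma$ independently with probability $\delta$. The expected number of components of what remains of $H$ is at most $|\partial_\Gamma S|+\beta s$.*

**Lemma 7.** *Fix a vertex $v$ of $\Gamma$ and an integer $s\geq 1$, and let $j=\lceil\beta s\rceil$. There are at most $(2^9/\delta)^j$ pairs $(S,J)$ such that*

- *$v\in S$, $|S|=s$, and $\Gamma[S]$ is connected;*
- *$J\subseteq\partial_\Gamma S$ consists of $j$ salient links, and $|\partial_\Gamma S\setminus J|\le\sigma s$.*

Lemmas 6 and 7 are proved in Appendix C.

## 4 Performance Evaluation

Our evaluation is analytical. First, the factor $\log^2m$ cannot be improved.

**Theorem 8.** *Fix $\Delta\ge2$ and $p_0>0$. Suppose that the network has maximum degree at most $\Delta$ and that $p_e\in[p_0,1-p_0]$ on its links. Then $\lambda_2(\mathbf L_Z)=O(1/\log^2m)$ with probability $1-O(m^{-1/2}\log m)$.*

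**Corollary 9.** *Fix $\Delta$, $p_0>0$, $\lambda_0>0$ and $a\ge1$. Suppose that the unweighted network has maximum degree at most $\Delta$ and gap at least $\lambda_0$, and that $p_e\ge p_0$ on its links. Let $\eta\rho=p_0/(2\Delta)$. With probability at least $1-m^{-a}$,*

$$\lambda_2(\mathbf L_Z)=\Omega(1/\log^2m),\qquad \operatorname{diam}Z=\Theta(\log m),$$

$$1-\|\mathbf W-\mathbf 1\mathbf 1^{\mathsf T}/m\|_2=\Omega(1/\log^2m).$$

*If also $p_e\le1-p_0$, both gaps are $\Theta(1/\log^2m)$ with probability tending to one.*

Appendix F contains both proofs. By a union bound, the lower bounds hold in all of $T$ rounds with probability at least $1-Tm^{-a}$, even if each policy depends on the earlier rounds.

For a common probability $p$, Lemma 1 bounds the expected number of links by $(1+p\Delta/2)m$. Thus an arbitrarily small constant fraction of extra traffic raises the gap from the $O(1/m)$ of a spanning tree to $\Theta(1/\log^2m)$.

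**Remark 10.** The exponent in Theorem 3 cannot be lowered to one. Take a cubic expander on $n$ vertices, replace each link by a path of $n^2$ links, and let $p=1/2$. Then $m=\Theta(n^3)$ and $\lambda_2(\mathbf L_P)=\Theta(n^{-4})$.

In $Z$, each path misses at most one link. The intact paths form an accepted topology of the cubic graph with link probability $1/(n^2+1)$. By Lemma 1, they form a tree with probability $1-O(1/n)$. In that case, some intact path separates two sets of $\Omega(m)$ workers. A test function that is linear along this path and constant on each side gives $\lambda_2(\mathbf L_Z)=O(n^{-5})$.

**Discussion:** These results concern each realized topology. They matter when a topology is kept for several aggregation steps, or when an algorithm needs a condition number for every round [5], [6]. They make no claim about test accuracy, and the constants are not intended for small networks. With bounded traffic, the literal rejection loop may need exponentially many draws, but for fixed $p$ the same law can be sampled in expected polynomial time [16].

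## 5 Related Works

Randomized gossip [2] and decentralized SGD over changing topologies [17] are usually analyzed through the contraction expected over a fresh draw. That quantity can be good even when every realized graph is disconnected, so it does not answer our question. Recent topology selection methods also add random links to preserve connectivity [18].

Given its vertex set, a component of an Erdős–Rényi graph has the conditioned law on a complete network. The mixing bounds of Fountoulakis and Reed [8] and of Benjamini, Kozma and Wormald [9] are therefore the model for Corollary 9. Diskin and Krivelevich [10] treat supercritical percolation on pseudo-random graphs. Krivelevich, Reichman and Samotij [13] obtain similar bounds for a fixed connected graph with independent uniform links added. Goyal, Rademacher and Vempala [19] obtain expansion from unions of independent random spanning trees. The last two models consist of independent layers, whereas Theorem 2 uses only Eq. (1). Our passage from large connected sets to the gap follows the pattern of [8] and [13].

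The closest work in method is that of Hermon and Hutchcroft [20], on finite clusters of supercritical independent percolation on transitive nonamenable graphs. We owe to it the idea that many closed links to the rest of the graph should make a cluster exponentially rare, and that long chains of bridges are the obstacle. Lemmas 6 and 7 adapt the contraction method of Karger and Stein [15] for counting cuts. The new ingredient is the score, whose two inequalities (Lemmas 4 and 5) let this method work in the presence of many two-link cuts.

## 6 Conclusion

We have shown that the connectivity test of CEDFL turns any expanding policy with bounded traffic into a topology with gap $\Omega(1/\log^2m)$. This order is exact on bounded-degree expanders at every fixed link probability in $(0,1)$. The best exponent of $\lambda_2(\mathbf L_P)$ remains open. By Remark 10 and Theorem 3, it lies between $5/4$ and $164$.

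## Appendix A: Proof of Lemma 1

Scan the pairs in a fixed order, and keep a link of $Z$ whenever it joins two components of the links kept so far. This produces a spanning tree. The event that it equals a given tree $T$ requires the links of $T$ to be present and a fixed set of other pairs to be absent, and it implies connectivity. Given this event, the remaining pairs are independent with their original probabilities. Both bounds follow. □

## Appendix B: Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* Two sides of bridges are nested, are disjoint, or together cover $H$. The last case is excluded by $s\ge2x$.

For a member $U$ of the family and $u\in U$, let $\phi_U(u)$ be the product of the factors $g$ along the chain of members from $\{u\}$ to $U$. We claim that

$$\sum_{u\in U}1/\phi_U(u)\le|U|^{12/13}.$$

This holds for singletons. Otherwise, the maximal proper members of $U$ partition it into parts of sizes $t_i|U|$. By induction, it suffices to show that $\sum_it_i^{12/13}/g(1/t_i)\le1$.

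A term with $t_i\le1/2$ equals $t_i^{1+8/65}$, which is at most $\frac{12}{13}t_i$ because $2^{-8/65}<\frac{12}{13}$. At most one part has $t_i>1/2$, and by concavity its term is at most $1-\frac{12}{13}(1-t_i)$. Adding these bounds proves the claim.

For a cell $U$ and $u\in U$, we have $\phi_H(u)=\phi_U(u)g(x/|U|)$. Since $r^{1/13}\le2g(r)$ for $r\ge1$, the cell contributes at most $2|U|x^{-1/13}$ to $\sum_u1/\phi_H(u)$. Hence at most $2\theta sx^{-1/13}\le hs/4$ vertices have score below $\theta$. □

*Proof of Lemma 5.* Let $e_1,\dots,e_{n-1}$ be the bridges of $\Gamma-e$ that separate $u$ from $u'$, in order, and put $e_0=e$. Deleting these $n$ links leaves connected parts $Q_1,\dots,Q_n$ arranged in a cycle, with $u\in Q_1$ and with $e_i$ joining $Q_i$ to $Q_{i+1}$. Indices are taken modulo $n$.

Lying on exactly the same cycles is an equivalence relation on non-bridges, and $\{e_0,\dots,e_{n-1}\}$ is one of its classes. Thus, for the end $w$ of $e_{i-1}$ in $Q_i$, the family $\mathcal U(e_{i-1},w)$ consists of the sets $Q_i\cup\dots\cup Q_l$ with $i\le l\le i+n-2$. If $n=1$, there is nothing to prove.

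Put $B_i=\min\{|Q_i|,x\}$, $V(i,l)=B_i+\dots+B_l$, and

$$\psi(i,l)=g(B_i)\prod_{q=i+1}^lg\Big(\frac{V(i,q)}{V(i,q-1)}\Big).$$

The sizes below $x$ in $\mathcal U(e_{i-1},w)$ are exactly the values $V(i,q)<x$. As $g\ge1$ is nondecreasing,

$$\phi_\Gamma(e_{i-1},w)\le\psi(i,l)\quad\text{whenever }V(i,l)\ge x. \tag{4}$$

We show by induction on $l-i$ that

$$\sum_{q=i}^l\psi(q,l)\le2V(i,l). \tag{5}$$

For $l=i$, this follows from $g(B_i)\le B_i$. For the inductive step, write $B=B_{l+1}$ and $V=V(i,l)$. The factors $g(1+B/V(q,l))$ are nondecreasing in $q$. Summation by parts, with the hypothesis applied to every suffix, gives

$$\sum_{q=i}^l\psi(q,l+1)\le2\sum_{q=i}^lB_q\,g\Big(1+\frac B{V(q,l)}\Big)\le2\int_0^Vg(1+B/t)\,dt.$$

The integral is at most $V+\int_0^B((2B/t)^{1/5}-1)\,dt\le V+B/2$. Adding $\psi(l+1,l+1)\le B$ proves Eq. (5).

The sets in $\mathcal U(e,u)$ of size at most $y$ are $Q_1\cup\dots\cup Q_i$ for $1\le i\le k$, say. Choose the least $l$ with $V(k+1,l)\ge x$, so that $V(1,l)\le y+2x$. By Eqs. (4) and (5), the scores of $e_1,\dots,e_k$ at their forward ends sum to at most $2(y+2x)$. Reversing the cycle gives the same bound for their other ends. Each salient link contributes at least $\theta$ to the total. □

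## Appendix C: Proofs of Lemmas 6 and 7

*Proof of Lemma 6.* Let $N(t)$ be the expected number of components when the deletion probability is $t$, and let $d=|\partial_\Gamma S|$. Differentiating link by link shows that $tN'(t)$ is the expected number of deleted links whose ends lie in different components.

Call a component *inner* if it meets no link of $\partial_\Gamma S$. All but at most $d$ components are inner. The boundary in $\Gamma$ of an inner component consists of deleted links. It has at least two of them, because salient links are not bridges. Let $N_2(t)$ be the expected number of inner components with exactly two. Counting ends of links gives

$$2tN'(t)\ge3(N(t)-d)-N_2(t). \tag{6}$$

At most $2s$ links of $H$ lie in two-link cuts of $H$. Indeed, take a spanning tree of $H$ and a maximal forest of the remaining links. The ends of any other link are joined by three link-disjoint paths.

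By Lemma 5, there are therefore at most $16s(y+2x)/\theta$ sets of size at most $y$ that can be inner components with two boundary links. Each is a component with probability at most $t^2$. Also, at most $s/y$ components are larger than $y$. Taking $y=\sqrt\theta/(4t)$ and using $\theta\ge32$, we obtain

$$N_2(t)\le\frac sy+\frac{16s(y+2x)t^2}\theta\le\frac{8st}{\sqrt\theta}+sxt^2.$$

By Eq. (6), the derivative of $t^{-3/2}(N(t)-d)$ is at least $-\frac12t^{-5/2}N_2(t)$. We integrate from $\delta$ to $1$ and use $N(1)\le s$:

$$N(\delta)-d\le\delta^{3/2}\Big(s+\frac{8s}{\sqrt{\theta\delta}}+sx\Big)\le\delta s\Big(\frac8{\sqrt\theta}+2x\sqrt\delta\Big)=\beta s.\qquad\square$$

*Proof of Lemma 7.* Consider the following experiment, in which all choices are independent. Mark each salient link red with probability $\delta$, and mark each link blue with probability $\beta$. Delete all marked links, and keep each remaining component with probability $1/2$. Output the component of $v$ in the subgraph of $\Gamma$ induced by the kept vertices, if $v$ is kept.

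Fix a pair $(S,J)$ as in the statement. Since $\sigma\le\beta$, we have $|\partial_\Gamma S|\le2j$. With probability at least

$$\delta^j\beta^{\sigma s}=\delta^j2^{-\beta s}\ge(\delta/2)^j,$$

all links of $J$ are red and all other links of $\partial_\Gamma S$ are blue. This event is independent of the marks inside $S$.

Let $K$ be the number of components left in $\Gamma[S]$. By Lemma 6, the red deletions leave at most $3j$ components in expectation. The blue deletions add at most $\beta s\le j$ in expectation, as one sees from a spanning forest of those components. Thus $\mathbb EK\le4j$.

On the event above, the output is $S$ if these $K$ components are kept and the at most $2j$ outside components adjacent to $S$ are not. By Jensen's inequality, $S$ is output with probability at least $(\delta/2)^j2^{-6j}$. So there are at most $(2^7/\delta)^j$ possible sets $S$, and each admits at most $2^{2j}$ sets $J$. □

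## Appendix D: Proof of Theorem 2

If $s<1/\beta$, then $\sigma s<1$, and a connected graph has no such bond. Assume that $1/\beta\le s\le m/2$. Then $s\ge2x$ and $j=\lceil\beta s\rceil\le2\beta s$.

Fix a worker $v$. Consider a graph $Z$ with $\mu(Z)>0$ and a bond $S\ni v$ as in the theorem, and put $H=Z[S]$.

We choose $j$ pairs $\{u,u'\}$ with $u\in S$ and $u'\notin S$, one after another. We require that $\phi_H(u)\ge\theta$, and that the cell of $u$ meets neither a link of $\partial_ZS$ nor an earlier pair. In particular, the chosen pairs are absent from $Z$. By Lemma 4 and Eq. (3), each step excludes at most

$$hs/4+2jx\le hs/2$$

workers of $S$. Every worker contributes at most $1$ to $b(S)$, so the allowed pairs have total probability at least $hs/2$. Summing over the unordered sets $J$ obtained in this way, Eq. (1) gives

$$\sum_J\mu(Z\cup J)\ge\mu(Z)\frac{(hs/2)^j}{j!}\ge\mu(Z)\Big(\frac{hs}{2j}\Big)^j. \tag{7}$$

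We next show that every $e=\{u,u'\}\in J$ is salient in $\Gamma=Z\cup J$. It is not a bridge, because $Z$ is connected.

Suppose that $U\subseteq S$ contains $u$, with $|U|<x$ and $|\partial_HU|=1$. Then $U$ lies in the cell of $u$, which meets no link of $\partial_\Gamma S$ other than $e$. Hence $U\in\mathcal U(e,u)$.

Conversely, let $U\in\mathcal U(e,u)$ with $|U|<x$. Then $U\cap S$ is a nonempty proper subset of $S$, so $\partial_\Gamma U$ contains a link of $H$. If $U\setminus S$ were nonempty, $\partial_\Gamma U$ would also contain a link of the connected graph $Z[\mathcal M\setminus S]$. Together with $e$, this would make three links. Hence $U\subseteq S$ and $|\partial_HU|=1$.

It follows that $\phi_\Gamma(e,u)=\phi_H(u)\ge\theta$, as required.

The triple $(\Gamma,S,J)$ determines $Z$. By Lemma 7, each $\Gamma$ therefore arises from at most $(2^9/\delta)^j$ triples $(Z,S,J)$. Summing Eq. (7) over $(Z,S)$, the expected number of such bonds containing $v$ is at most

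$$\Big(\frac{2^{10}j}{\delta hs}\Big)^j\le\Big(\frac{2^{11}\epsilon}h\Big)^j=2^{-j}\le2^{-\sigma s}.$$

A union bound over $v$ completes the proof. □

## Appendix E: Proof of Theorem 3

Let $h=\lambda_2(\mathbf L_P)/(2D)\in(0,1]$ and $\ell=(a+4)\log_2m$. For $|S|\le m/2$, the pairs leaving $S$ have total probability at least $\lambda_2(\mathbf L_P)|S|/2$. Assumption 1 then gives $b(S)\ge h|S|$. Consider three events:

1. Every bond with $|S|\ge\ell/\sigma$ has $|\partial_ZS|>\sigma|S|$.
2. Every bond has $e_Z(S)\le2D|S|+\ell|\partial_ZS|$.
3. $|Z|\le2Dm+\ell$.

By Theorem 2, the first fails with probability at most $m^22^{-\ell}=m^{-a-2}$.

For the second, condition on a given set $S$ being a bond with $k$ boundary links. Then $Z[S]$ is the accepted topology of the policy restricted to $S$. By Lemma 1, the conditional mean of $2^{e_Z(S)}$ is at most $2^{|S|}e^{D|S|/2}\le2^{2D|S|}$. So the inequality fails for $S$ with conditional probability at most $2^{-k\ell}$.

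The boundary of a bond determines it up to complement, so any graph has at most $m^{2k}$ bonds with $k$ boundary links. The second event thus fails with probability at most $\sum_{k\ge1}m^{2k}2^{-k\ell}\le2m^{-a-2}$. The same moment bound shows that the third fails with probability at most $2^{-\ell}$. Hence all three hold with probability at least $1-m^{-a}$, and we now assume that they do.

Let $\mathrm{vol}(S)$ be the sum of the degrees in $Z$ of the workers in $S$. Since $|\partial_ZS|\ge1$, every bond satisfies

$$|S|\le\frac\ell\sigma|\partial_ZS|,\qquad\mathrm{vol}(S)\le\frac{7D\ell}\sigma|\partial_ZS|. \tag{8}$$

Let $Z[A]$ be connected with $|A|\le m/2$. Every component of $Z[\mathcal M\setminus A]$ has a connected complement, and its boundary lies in $\partial_ZA$. There are two cases.

- Some component has at least $m/2$ workers. Its complement is then a bond $S\supseteq A$ with $\partial_ZS\subseteq\partial_ZA$.
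- Otherwise all components are bonds. Summing Eq. (8) over them gives $m/2\le(\ell/\sigma)|\partial_ZA|$, while $\mathrm{vol}(A)\le4Dm+2\ell$.

In both cases, $\mathrm{vol}(A)\le(10D\ell/\sigma)|\partial_ZA|$. Summing over components extends this to every set $A$ with $|A|\le m/2$. Therefore the conductance satisfies

$$\Phi=\min_{\emptyset\ne A\subsetneq\mathcal M}\frac{|\partial_ZA|}{\min\{\mathrm{vol}(A),\mathrm{vol}(\mathcal M\setminus A)\}}\ge\frac\sigma{10D\ell}.$$

Cheeger's inequality [12] states that the gap of the normalized Laplacian is at least $\Phi^2/2$. As all degrees are at least one, $\lambda_2(\mathbf L_Z)$ is at least that gap. Thus $\lambda_2(\mathbf L_Z)\ge\sigma^2/(200D^2\ell^2)$, and $\sigma=\Omega(h^{82})$ gives the theorem. □

## Appendix F: Proofs of Theorem 8 and Corollary 9

*Proof of Theorem 8.* For large $m$, choose an integer $r=\Theta(\log m)$ with $r\ge4$, $\Delta^{2r+1}\le m^{1/4}$ and $p_0^{\Delta r}\ge m^{-1/4}$. The network contains at least $m^{3/4}$ workers at pairwise distance more than $2r$. From each of them, take a path $R_i$ on $r$ workers. Let $E_i$ be the set of network links meeting $R_i$, so that $|E_i|\le\Delta r$.

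Define $F_i(Z)$ by deleting $E_i$, inserting $R_i$, and joining each remaining component to $R_i$ by its first network link to $R_i$ in a fixed order. This graph is connected, and all links of $R_i$ are bridges in it. It depends only on $Z\setminus E_i$. Therefore, for $\tau=(3\pi/(r-1))^2$ and $\mathcal B=\{Z:\lambda_2(\mathbf L_Z)>\tau\}$,

$$\mu(F_i(\mathcal B))\ge p_0^{\Delta r}\mu(\mathcal B)\ge m^{-1/4}\mu(\mathcal B). \tag{9}$$

Suppose that a graph $Z'$ belongs to $t\ge1$ of the sets $F_i(\mathcal B)$. We count Laplacian eigenvalues in $[0,\tau]$. Deleting a link cannot lower this count, and adding a link lowers it by at most one.

Contract all links of $Z'$ outside the $t$ corresponding paths. The result is a tree with $n=t(r-1)+1$ vertices and at most $2t$ leaves. Deleting at most $2t$ links makes it a subgraph of a path on $n$ vertices. That path has eigenvalues $4\sin^2(\pi k/2n)$ for $0\le k<n$, so its count is at least $3t+1$. The count of the tree is thus at least $t+1$.

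Lifting a function from the tree to $Z'$ preserves its energy and does not reduce its norm. So the count of $Z'$ is also at least $t+1$. But $Z'$ differs in at most $\Delta r$ links from a graph in $\mathcal B$, whose count is one. Hence $t\le\Delta r$, and summing Eq. (9) over $i$ gives $\mu(\mathcal B)\le\Delta r\,m^{-1/2}$. □

*Proof of Corollary 9.* Apply Theorem 3 with $D=\Delta$ and $\lambda_2(\mathbf L_P)\ge p_0\lambda_0$. By Eq. (2),

$$\eta\rho\,\mathbf L_Z\preceq\mathbf I-\mathbf W\preceq\mathbf L_Z/(2\Delta)\preceq\mathbf I.$$

Together with Theorem 8, this gives all the statements about gaps.

For the diameter, let $A$ be a ball of $Z$ with $\ell/\sigma\le|A|\le m/2$. The first event and the two cases in Appendix E give

$$|\partial_ZA|\ge\sigma\min\{|A|,\ m/(2\ell)\}.$$

Increasing the radius by one adds at least $|\partial_ZA|/\Delta$ workers. A smaller ball gains at least one worker per step. Thus every ball exceeds $m/2$ workers within $O(\Delta\ell/\sigma)=O(\log m)$ steps, and any two such balls intersect. The lower bound $\Omega(\log m)$ holds for every graph of bounded degree. □
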